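\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\title{Rabin's Stability Problem and Memory-loss:\\ Three Results on Probabilistic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic automaton reads inputs of unbounded length, so a small error in its transition probabilities has unboundedly many chances to accumulate. In 1963 Rabin showed that small errors are harmless when all transition probabilities are positive, and left open how far this stability theorem extends. We determine exactly which transition tables are stable, for any prescribed set of transitions that the errors may affect. The criterion depends only on which probabilities vanish, and it is decidable. For errors that preserve zeros, it coincides with the leaktight property, introduced earlier for a different purpose. It is also equivalent to a form of memory-loss: to any precision, the machine retains only a bounded amount of information about its input. Finally, we show that the corresponding question for a single automaton with a given isolated cut-point is undecidable.
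\end{abstract}

\section{Introduction}

A computing device built from unreliable parts never has exactly the transition probabilities that its designer intended. On a short input the discrepancy hardly matters. On a long one it may be washed out, or it may build up until the device gives a different answer. Which devices wash it out? Can this be read off from their wiring?

Rabin raised this as the \emph{stability problem} in the paper that introduced probabilistic automata \cite{Rabin}. He proved that the language accepted with an isolated cut-point survives small perturbations if every transition probability is positive. He then considered the conjecture that positivity can be dropped if the perturbation leaves zeros in place, reported a counterexample by Kesten, and left open the problem of extending his theorem. Paz extended it to quasi-definite tables, whose long products have nearly equal rows \cite{Paz66,Paz71}. Ben-Hur, Roitershtein and Siegelmann carried this over to weakly ergodic systems on general state spaces \cite{BRS}. These hypotheses require the machine to forget its initial state completely. For errors that preserve zeros they are far from necessary, since a deterministic machine is trivially stable and need not forget anything. We know of no earlier necessary and sufficient condition for such errors, although we have not been able to consult all of the early Russian-language literature on stochastic automata.

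Stability has been linked to memory-loss by Manjunath \cite{Manjunath} in reservoir computing. He measures what a driven system remembers by its \emph{encoding}, the nested intersection of the images of the state space. The encoding is upper semicontinuous, so it can be discontinuous only by exploding, that is, by being larger at a limit than nearby. He produces explosions by splicing: he builds inputs that agree with a given one over ever longer stretches but forget more. In this way he shows, for systems that have at least one memory-erasing input, that stability with respect to the input is equivalent to the echo state property (ESP), which says that the encoding is a single point. He also characterises continuity in a parameter by equicontinuity of the finite-time encodings. Probabilistic automata are not considered in \cite{Manjunath}.

We view such an automaton as a driven system. Let $\Sigma$ be a finite alphabet and $\Delta$ the simplex of probability row vectors on $d$ states. A \emph{table} $\alpha=(\alpha_a)_{a\in\Sigma}$ is a family of stochastic $d\times d$ matrices, and the letter $a$ drives $x\in\Delta$ to $x\alpha_a$. For a word $w=a_1\cdots a_n$ put $\alpha_w=\alpha_{a_1}\cdots\alpha_{a_n}$. Row vectors carry the $\ell^1$ norm and matrices the corresponding operator norm, which is the largest norm of a row. The one-step and all-time distances between tables are
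\[
\|\alpha-\beta\|=\max_{a\in\Sigma}\|\alpha_a-\beta_a\|,
\qquad
D(\alpha,\beta)=\sup_{w\in\Sigma^*}\|\alpha_w-\beta_w\|\le 2 .
\]

The \emph{support} of a stochastic matrix is the Boolean matrix marking its positive entries. The \emph{pattern} of $\alpha$ is $H=(\supp\alpha_a)_{a\in\Sigma}$. A pattern $G\ge H$ specifies which transitions a faulty device may have. Let $\Lambda(G)$ be the polytope of tables $\beta$ with $\supp\beta_a\le G_a$ for all $a$. We call $\alpha$ \emph{$G$-stable} if $D(\alpha,\beta)\to0$ as $\beta\to\alpha$ in $\Lambda(G)$. Thus $G$-stability is equicontinuity at $\alpha$ of the maps $\beta\mapsto\beta_w$. Rabin's two kinds of perturbation correspond to $G$ having all entries $1$ and to $G=H$. In the second case we simply say \emph{stable}.

An \emph{automaton} is a table together with an initial distribution $\pi$, a set $F$ of accepting states and a cut-point $\lambda$. Its language is the set of words whose acceptance probability $\pi\alpha_w\mathbf 1_F$ exceeds $\lambda$. The cut-point is \emph{isolated} if the acceptance probabilities are bounded away from it. The automaton is $G$-stable (stable, if $G=H$) if all $\beta\in\Lambda(G)$ sufficiently near $\alpha$ give the same language.

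Let $S_\alpha$ be the closure of $\{\alpha_w:w\in\Sigma^*\}$. Following \cite{Manjunath}, we define the encoding of $P\in S_\alpha$ by
\begin{equation}\label{eq:enc}
\cE(P)=\bigcap_{k\ge1}\Delta P^k .
\end{equation}
For $P=\alpha_w$ this is the set of distributions that are possible after the left-infinite input $\cdots www$. Our results can be read in terms of the dimension of this set. Cutting an infinitely long block of the input down to a long finite one may lower the dimension, which gives an explosion in the limit. We show that such an explosion always causes instability, and that it is the only cause when zeros are preserved.

Section~\ref{sec:results} describes the results informally, with an example. Section~\ref{sec:proofs} gives precise statements and proofs. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Three Results on Stability}\label{sec:results}

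A table with three states shows what can go wrong. The letter $a$ keeps state $1$ with probability $q\in(0,1)$, moves it to state $2$ otherwise, and fixes states $2$ and $3$. The letter $b$ acts by $1\mapsto3$, $2\mapsto1$, $3\mapsto3$. From state $1$, the word $(a^kb)^\ell$ reaches state $3$ with probability
\begin{equation}\label{eq:example}
1-(1-q^k)^\ell .
\end{equation}
Take any $q'\in(0,q)$ and put $\ell=\lfloor(qq')^{-k/2}\rfloor$. As $k\to\infty$, the probability \eqref{eq:example} tends to $1$ for $q$ and to $0$ for $q'$. So the table is unstable. Its encoding explodes as well. For each $k$, the encoding of $\alpha_{a^kb}$ is the point mass at $3$. The encoding of the limit matrix is the whole segment between the point masses at $1$ and $3$.

In this example, probability passes between two sets of states that become closed off from each other in the limit. Fijalkow, Gimbert, Kelmendi and Oualhadj \cite{FGKO} call this a \emph{leak}, and call a table without leaks \emph{leaktight}. They detect leaks with a finite monoid, and prove that one can decide whether a leaktight automaton accepts words with probability arbitrarily close to $1$. We use their monoid, with a small modification to allow $G\ne H$.

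The following three results are proved as Theorems~\ref{thm:criterion}, \ref{thm:memory} and~\ref{thm:undecidable}.

\medskip\noindent
{\bf (R1).} A table is $G$-stable if and only if the associated finite monoid has no leak. In that case the all-time error is at most a constant times the one-step error, and Rabin's theorem holds for every isolated cut-point. Otherwise, arbitrarily small perturbations cause an all-time error of at least $1$, and Rabin's theorem fails for an automaton made of two copies of the table.

\medskip\noindent
{\bf (R2).} A table is stable if and only if its encoding \eqref{eq:enc} is continuous. Equivalently, all its products have a common spectral gap. Equivalently, deterministic finite automata can simulate it to any precision.

\medskip\noindent
{\bf (R3).} No algorithm decides whether a given automaton is stable, even if it is known to accept every word with probability exactly $1/2$ and its cut-point is $5/8$.

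\medskip
By {\bf (R1)}, stability does not depend on the values of the positive probabilities, and there is no behaviour intermediate between Lipschitz dependence and a jump of fixed size. Result {\bf (R2)} identifies the memory-loss that stability requires. A stable machine may keep some information for ever, but whatever it forgets under repetition of a word must be forgotten at a rate per repetition that does not depend on the word. Rabin's theorem makes an assumption on the table alone. Result {\bf (R3)} shows that no effective criterion exists once the other data of the automaton are fixed as well.

\section{Precise Statements and Proofs}\label{sec:proofs}

Let $\cB$ be the finite monoid of Boolean $d\times d$ matrices without a zero row. We also regard its elements as directed graphs. The support of a product of stochastic matrices is the product of their supports. For a pattern $G$, we write $G_w$ for the product of the $G_a$ along $w$. Fix $m\ge1$ such that $u^m$ is idempotent for every $u\in\cB$.

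An idempotent $e\in\cB$ is a transitive relation. A state $s$ is \emph{recurrent} for $e$ if $e(s,t)=1$ implies $e(t,s)=1$. The recurrent states split into \emph{recurrent classes}. No edge leaves a class, all edges inside a class are present, and every state has an edge to some recurrent state. For $u\in\cB$, let $r(u)$ be the number of recurrent classes of $u^m$. Let $u^\sharp$ be obtained from $u^m$ by deleting the edges that end in non-recurrent states.

If $P$ is stochastic with support $u$, the theory of finite Markov chains shows that
\[
P^\sharp=\lim_{k\to\infty}P^{mk}
\]
exists and is a projection of rank $r(u)$ with support $u^\sharp$. The convergence is exponentially fast. The eigenvalue $1$ of $P^m$ has multiplicity $r(u)$, and the other eigenvalues of $P^m$ have modulus less than $1$. Since decreasing compact sets converge to their intersection in the Hausdorff metric,
\begin{equation}\label{eq:encsharp}
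\cE(P)=\Delta P^\sharp .
\end{equation}
In particular, the linear span of $\cE(P)$ has dimension $r(u)$.

For patterns $H\le G$, let $\cM(H,G)$ be the smallest subset of $\cB\times\cB$ that contains the pairs $(H_a,G_a)$ and is closed under componentwise products and under
\[
(u,u^+)^\sharp=\big(u^\sharp,(u^+)^m\big).
\]
This finite set is computable from $H$ and $G$. Its members satisfy $u\le u^+$. Every recurrent class of $(u^+)^m$ is therefore closed under $u^m$, and so contains a recurrent class of $u^m$. Hence $r(u)\ge r(u^+)$. We call $(u,u^+)$ a \emph{leak} if
\[
r(u)>r(u^+).
\]
Apart from an identity element, $\cM(H,H)$ is the extended Markov monoid of \cite{FGKO}, and the absence of leaks is a restatement of their leaktight property.

We write $\alpha\oplus\alpha$ for the table consisting of two disjoint copies of $\alpha$, and similarly for patterns. The precise form of {\bf (R1)} is as follows.

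\begin{Theorem}[{\bf Criterion for stability}]\label{thm:criterion}
Let $\alpha$ be a table with pattern $H$, and let $G\ge H$. The following are equivalent.
\begin{enumerate}
\item[(a)] The table $\alpha$ is $G$-stable.
\item[(b)] There is a constant $C$ such that $D(\alpha,\beta)\le C\|\alpha-\beta\|$ for all $\beta\in\Lambda(G)$.
\item[(c)] Every automaton with table $\alpha\oplus\alpha$ and an isolated cut-point is $(G\oplus G)$-stable.
\item[(d)] The set $\cM(H,G)$ contains no leak.
\end{enumerate}
If these conditions hold, then $C$ can be chosen to depend only on $d$ and the least positive entry of $\alpha$. Moreover, every automaton with table $\alpha$ and an isolated cut-point is then $G$-stable, and its cut-point remains isolated under small perturbations in $\Lambda(G)$.

If they fail, then $D(\alpha,\beta)\ge1$ for tables $\beta\in\Lambda(G)$ arbitrarily near $\alpha$. When $G=H$, this inequality holds for Lebesgue almost every $\beta\in\Lambda(H)$.
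\end{Theorem}

We prove the theorem after two lemmas. The first uses Simon's factorisation forest theorem \cite{Simon}, in the following form. There is a computable $h_0=h_0(d)$ such that every nonempty word has a factorisation tree of height at most $h_0$. In such a tree the leaves are letters, each internal node is the concatenation of its children, and if a node has more than two children $w_1,\dots,w_n$, then $G_{w_1}=\dots=G_{w_n}$ is idempotent. The certificates in the next proof are a version of the lower bound lemma of \cite{FGKO}, which also rests on Simon's method. We include the argument because we need it for $G\neq H$.

\begin{Lemma}[{\bf Memory-loss within recurrent classes}]\label{lem:forget}
Suppose that $\cM(H,G)$ has no leak. For $0<p\le1/2$, let $\Lambda_p$ be the set of $\beta\in\Lambda(G)$ with $\beta_a\ge pH_a$ entrywise for all $a$. There is $\theta\in(0,1)$, computable from $d$ and $p$, with the following property.

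Let $e\in\cB$ be idempotent. Let $y$ and $z$ be concatenations of $i\ge0$ and $j\ge0$ nonempty words $w$, respectively, each with $G_w=e$. Let $Z$ be a matrix such that, for every $e$-recurrent state $s$, row $s$ of $Z$ has sum zero and is supported in the class of $s$. Then
\begin{equation}\label{eq:forget}
\|\beta_yZ\beta'_z\|\le2(\theta^i+\theta^j)\|Z\|
\qquad\text{for all }\beta,\beta'\in\Lambda_p .
\end{equation}
\end{Lemma}

\noindent{\bf Proof.}
Suppose that $(u,e)\in\cM(H,G)$ has both components idempotent. Since $r(u)=r(e)$, each recurrent class $R$ of $e$ contains exactly one recurrent class $R^u$ of $u$, and $u$ has no other recurrent classes. It follows that
\begin{equation}\label{eq:edges}
u(s,t)=1\qquad\text{for all }s\in R,\ t\in R^u .
\end{equation}
By Ramsey's theorem, there is $N=N(d)$ such that every sequence of $N$ elements of $\cB$ has a nonempty consecutive block with idempotent product. The product of such a sequence can thus be written $fug$, where $u$ is the idempotent product of the block and $f,g$ may be empty products.

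Call $u$ a \emph{$c$-certificate} of a nonempty word $w$ if $(u,G_w)\in\cM(H,G)$ and $\beta_w\ge cu$ for all $\beta\in\Lambda_p$. A letter $a$ has the $p$-certificate $H_a$. We claim that if the children of a node $w$ in a factorisation tree have $c$-certificates, where $c\le 1$, then $w$ has a $c^{2N}$-certificate.

If there are at most $2N$ children, multiply their certificates. Otherwise all the children have the same idempotent $G$-value $e$. Write the product of the first $N$ certificates as $fug$ and that of the last $N$ as $f'u'g'$, with $u,u'$ idempotent. The pair $(fu^\sharp u'^\sharp g',e)$ belongs to $\cM(H,G)$. An edge of its first component comes from a path
\[
s_0\xrightarrow{\ fu^\sharp\ }s_1\xrightarrow{\ u'^\sharp\ }s_2\xrightarrow{\ g'\ }s_3 ,
\]
where $s_1\in R^u$ and $s_2\in R^{u'}$ for a single recurrent class $R$ of $e$. While reading the children belonging to $fu$, the chain moves from $s_0$ to $s_1$ with probability at least $c^N$. It then stays in $R$ with probability one until the block belonging to $u'$ begins. By \eqref{eq:edges}, from any state of $R$ it then passes through $s_2$ to $s_3$ with probability at least $c^N$. This proves the claim. Consequently every nonempty word has a $c$-certificate with $c=p^{(2N)^{h_0}}$.

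Put $\gamma=c^N\le1/2$. Let $w$ be a concatenation of $N$ words with $G$-value $e$, and write the product of their certificates as $fug$, as above. Then $\beta_w\ge\gamma fug$. From every state there is an edge of $fug$ into the set of $e$-recurrent states, so every row of $\beta_w$ gives this closed set mass at least $\gamma$. By \eqref{eq:edges}, each class $R$ also contains a state $t$ with $\beta_w(s,t)\ge\gamma$ for all $s\in R$. Hence $\beta_w$ contracts the vectors of sum zero supported in $R$ by a factor at most $1-\gamma$.

Set $\theta=1-\gamma/N$, so that $(1-\gamma)^{\lfloor n/N\rfloor}\le2\theta^n$ for all $n\ge 0$. Every row of $\beta_y$ has mass at most $2\theta^i$ on the non-recurrent states. The rows of $Z\beta'_z$ have norm at most $2\theta^j\|Z\|$ at recurrent states, and at most $\|Z\|$ elsewhere. This gives \eqref{eq:forget}. $\blacksquare$

\medskip
The second lemma extracts an explosion from a leak and shows that its time scale depends on the table. We use the matrix forest theorem (see \cite{CA}). For a stochastic matrix $P$, it states that
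\[
\det\big((1+t)I-P\big)=\sum_{j=1}^d\sigma_j(P)t^j,
\qquad
t\operatorname{adj}\big((1+t)I-P\big)=\sum_{j=1}^dW_j(P)t^j,
\]
where $\sigma_j$ and the entries of $W_j$ are polynomials with nonnegative coefficients in the off-diagonal entries of $P$. Suppose that $\supp P$ is idempotent with $r$ recurrent classes. Then $\sigma_j(P)=0$ for $j<r$, and $\sigma_r(P)>0$ is the product of the nonzero eigenvalues of $I-P$. Also,
\begin{equation}\label{eq:forest}
P^\sharp=\lim_{t\downarrow0}t\big((1+t)I-P\big)^{-1}=\frac{W_r(P)}{\sigma_r(P)} .
\end{equation}
Let $\Lambda^\circ(H)$ be the set of tables with pattern exactly $H$. It is the relative interior of $\Lambda(H)$.

\begin{Lemma}[{\bf Explosion at a leak}]\label{lem:explosion}
Suppose that $\cM(H,G)$ has a leak, but $r(H_w)=r(G_w)$ for every word $w$. Then there are integers $r'<r$ and stochastic matrices $P_n(\beta)$ and $P(\beta)$, for $n\ge1$ and $\beta\in\Lambda^\circ(H)$, with the following properties.
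\begin{enumerate}
\item[(i)] For all $n$ and all $\alpha,\beta\in\Lambda^\circ(H)$, the pair $(P_n(\alpha),P_n(\beta))$ is a limit of pairs $(\alpha_w,\beta_w)$.
\item[(ii)] $P_n(\beta)\to P(\beta)$. The supports of $P_n(\beta)$ and $P(\beta)$ are idempotent, with $r'$ and $r$ recurrent classes respectively.
\item[(iii)] The limit $\kappa(\beta)=\lim_n\sigma_{r'}(P_n(\beta))^{1/n}$ exists. It is the maximum of finitely many positive, nonconstant, real-analytic functions on $\Lambda^\circ(H)$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.}
Consider formal expressions built from letters by products and the symbol $\sharp$. An expression $\Psi$ determines a pair $(u_\Psi,u_\Psi^+)\in\cM(H,G)$, and every pair arises in this way. For $\beta\in\Lambda^\circ(H)$ it also determines a stochastic matrix $\Psi(\beta)$ with support $u_\Psi$. The closure of the set of pairs $(\alpha_w,\beta_w)$ is a closed semigroup, so it contains $(\Psi(\alpha),\Psi(\beta))$ for every $\Psi$.

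\emph{The splice.} Among the expressions whose pair is a leak, choose $\Phi$ with the fewest symbols $\sharp$. By hypothesis it has at least one. Select an innermost occurrence $v^\sharp$, where $v$ is a word. Replacing $v$ by $v^m$, we may assume that $H_v$ and $G_v$ are idempotent. For a subexpression $\Psi$ of $\Phi$ that contains the selected occurrence, let $\Psi_n$ be obtained by putting the word $v^n$ in its place. Then $u_{\Psi_n}$ does not depend on $n$, and $u^+_{\Psi_n}=u^+_\Psi$.

The expression $\Psi_n$ has fewer symbols $\sharp$ than $\Phi$, so $r(u_{\Psi_n})=r(u_\Psi^+)$. In particular,
\[
r':=r(u_{\Phi_n})=r(u^+_\Phi)<r(u_\Phi)=:r .
\]
If $\Psi^\sharp$ is itself a subexpression of $\Phi$, then $\Psi$ too has fewer symbols $\sharp$ than $\Phi$. In that case
\begin{equation}\label{eq:samerank}
r(u_{\Psi_n})=r(u^+_\Psi)=r(u_\Psi).
\end{equation}
Put $P_n(\beta)=\Phi_n(\beta)^m$ and $P(\beta)=\Phi(\beta)^m$. We have proved (i) and the assertion about supports in (ii).

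\emph{Exponential rates.} Let $B$ range over the strongly connected components of $H_v$ that contain a cycle. Since $H_v$ is transitive, the $B\times B$ block of $\beta_v$ is positive. Its spectral radius $\rho_B(\beta)$ is a simple eigenvalue, and so is positive and real-analytic on $\Lambda^\circ(H)$. By a \emph{monomial} we mean a product of nonnegative integer powers of the functions $\rho_B$.

Call a family of numbers $s_n(\beta)$ \emph{tame} if it vanishes identically, or if it is positive and has the following two properties. For each $\beta$ it converges exponentially fast as $n\to\infty$. Furthermore, $s_n(\beta)^{1/n}$ converges to the maximum of a finite nonempty set of monomials, and this set does not depend on $\beta$. Sums and products of tame families are tame. So is the quotient of a tame family by a tame family whose limit is positive for every $\beta$.

The entries of $\beta_v^n$ are tame. Indeed, their support is $H_v$ for all $n$, and they converge exponentially fast to the entries of $\beta_v^\sharp$. If $H_v(s,t)=1$, there are arbitrarily long paths from $s$ to $t$. The Perron--Frobenius theorem then shows that $\beta_v^n(s,t)^{1/n}$ tends to the largest $\rho_B(\beta)$ among the components $B$ met by these paths.

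We show by induction on $\Psi$ that the entries of $\Psi_n(\beta)$ are tame and converge to those of $\Psi(\beta)$. The case $\Psi=v^\sharp$ has just been treated. A subexpression disjoint from the selected occurrence has entries independent of $n$, each identically zero or everywhere positive, and these are tame. So the assertion passes to products. It passes from $\Psi$ to $\Psi^\sharp$ because of \eqref{eq:samerank}: with $j=r(u_\Psi)$, formula \eqref{eq:forest} gives
\[
\Psi_n(\beta)^\sharp=\frac{W_j(\Psi_n(\beta)^m)}{\sigma_j(\Psi_n(\beta)^m)}
\longrightarrow
\frac{W_j(\Psi(\beta)^m)}{\sigma_j(\Psi(\beta)^m)}=\Psi(\beta)^\sharp ,
\]
and the limiting denominator is positive. This completes the induction and proves (ii).

The family $\sigma_{r'}(P_n(\beta))$ is therefore tame and positive. Its limit $\sigma_{r'}(P(\beta))$ is zero, since $r'<r$. As the convergence is exponential, $\kappa(\beta)<1$. Hence each monomial in the maximum defining $\kappa$ takes its values in $(0,1)$ on $\Lambda^\circ(H)$.

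Finally, each monomial extends continuously to $\Lambda(H)$, because the spectral radius is continuous. This polytope contains a deterministic table. There every principal block of $\beta_v$ is the matrix of a partial map, and has spectral radius $0$ or $1$. So each monomial takes the value $0$ or $1$ at this table. It follows that none of the monomials defining $\kappa$ is constant on $\Lambda^\circ(H)$. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:criterion}.}
\emph{(d) implies (b).} Let $2p$ be the least positive entry of $\alpha$, and put $\delta=\|\alpha-\beta\|$. If $\beta\notin\Lambda_p$, then $\delta>p$ and $D(\alpha,\beta)\le2\delta/p$. So assume that $\beta\in\Lambda_p$.

Let $w=w_1\cdots w_n$ be a node of a factorisation tree whose children satisfy $\|\beta_{w_j}-\alpha_{w_j}\|\le\eta$. We have
\[
\beta_w-\alpha_w=\sum_{j=1}^n\beta_{w_1\cdots w_{j-1}}\,(\beta_{w_j}-\alpha_{w_j})\,\alpha_{w_{j+1}\cdots w_n}.
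\]
If $n\le2$, the norm of this sum is at most $2\eta$. If $n>2$, the children have a common idempotent $G$-value. Each middle factor then satisfies the hypothesis on $Z$ in Lemma~\ref{lem:forget}, and the norm is at most
\[
\sum_{j=1}^n2(\theta^{j-1}+\theta^{n-j})\eta\le\frac{4\eta}{1-\theta}.
\]
Induction on the height gives $D(\alpha,\beta)\le(4/(1-\theta))^{h_0}\delta$. This proves (b), with the stated dependence of $C$. Clearly (b) implies (a).

\emph{A leak causes a jump.} Suppose that (d) fails. First assume that $r(H_w)>r(G_w)$ for some word $w$, and take any $\beta\in\Lambda^\circ(G)$. The projection $\alpha_w^\sharp$ has larger rank than $\beta_w^\sharp$. Some nonzero row vector is therefore fixed by the first and annihilated by the second, so
\[
D(\alpha,\beta)\ge\|\alpha_w^\sharp-\beta_w^\sharp\|\ge1 .
\]
Such tables $\beta$ exist arbitrarily near $\alpha$.

If there is no such word, as is always the case when $G=H$, apply Lemma~\ref{lem:explosion}. The set of $\beta\in\Lambda^\circ(H)$ with $\kappa(\beta)=\kappa(\alpha)$ lies in finitely many level sets of nonconstant analytic functions on a connected domain. It therefore has measure zero. We show that $D(\alpha,\beta)\ge1$ for every other $\beta\in\Lambda^\circ(H)$. By symmetry, we may assume that $\kappa(\alpha)<\kappa(\beta)$.

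List the moduli of the nonzero eigenvalues of $I-P_n(\alpha)$, with multiplicity, as $a_{n,1}\le\dots\le a_{n,d-r'}$. Define $b_{n,j}$ in the same way from $I-P_n(\beta)$. Then
\[
\prod_j\frac{a_{n,j}}{b_{n,j}}=\frac{\sigma_{r'}(P_n(\alpha))}{\sigma_{r'}(P_n(\beta))}\longrightarrow0 .
\]
Pass to a subsequence along which the ratio of any two of these $2(d-r')$ sequences converges in $[0,\infty]$. For some $i$ we have $a_{n,i}/b_{n,i}\to0$. Among the listed sequences whose ratio to $a_{n,i}$ tends to infinity, choose one of smallest order, say $c_n$, and put $t_n=\sqrt{a_{n,i}c_n}$. The ratio of each listed sequence to $t_n$ tends to $0$ or to $\infty$. It tends to $0$ for at least $i$ of the $a$-sequences and for at most $i-1$ of the $b$-sequences.

Consider the stochastic matrices
\[
X_n=t_n\big((1+t_n)I-P_n(\alpha)\big)^{-1}=\sum_{k\ge0}\frac{t_n}{(1+t_n)^{k+1}}P_n(\alpha)^k ,
\]
and define $Y_n$ by the same formula with $\beta$ in place of $\alpha$. Along a further subsequence, $X_n\to X$ and $Y_n\to Y$. An eigenvalue $\mu$ of $I-P_n(\alpha)$ gives the eigenvalue $t_n/(t_n+\mu)$ of $X_n$, and similarly for $Y_n$. Hence all eigenvalues of $X$ and $Y$ are $0$ or $1$. The multiplicity of $1$ is at least $r'+i$ for $X$ and at most $r'+i-1$ for $Y$.

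The eigenvalue $1$ of a stochastic matrix is semisimple. Counting dimensions, we find a row vector $x\ne0$ with $xX=x$ and $xY^d=0$. Thus $\|X^d-Y^d\|\ge1$. On the other hand, $X_n^d-Y_n^d$ is a countable convex combination of the differences $P_n(\alpha)^k-P_n(\beta)^k$. Each of these has norm at most $D(\alpha,\beta)$, by Lemma~\ref{lem:explosion}(i). Hence $D(\alpha,\beta)\ge1$. This proves the last assertion of the theorem, and shows that (a) implies (d).

\emph{Languages.} Replacing $\alpha$ by $\beta$ changes each acceptance probability by at most $D(\alpha,\beta)/2$. So under (a), an isolated cut-point remains isolated and the language is unchanged for all $\beta\in\Lambda(G)$ near $\alpha$. The tables in $\Lambda(G\oplus G)$ are the sums $\beta\oplus\beta'$ with $\beta,\beta'\in\Lambda(G)$. Thus (a) passes to $\alpha\oplus\alpha$, and (c) follows.

Conversely, suppose that (a) fails. There are tables $\beta^{(j)}\to\alpha$ in $\Lambda(G)$ with $D(\alpha,\beta^{(j)})\ge1$. After passing to a subsequence, we can find a state $s$, a set $F$ of states and words $w_j$ such that
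\[
\sum_{t\in F}\big(\beta^{(j)}_{w_j}(s,t)-\alpha_{w_j}(s,t)\big)>\tfrac14\qquad\text{for all }j .
\]
Start $\alpha\oplus\alpha$ at each of the two copies of $s$ with probability $1/2$. Accept on $F$ in the first copy and on its complement in the second. Every word is accepted with probability $1/2$, so the cut-point $5/8$ is isolated and the language is empty. With the table $\beta^{(j)}\oplus\alpha$, the word $w_j$ is accepted with probability greater than $5/8$. Hence (c) fails. $\blacksquare$

\medskip
For unrestricted perturbations, the criterion reduces to the ESP. The next corollary is essentially classical \cite{Wolfowitz,Paz71}, and we record it to place the earlier theory within Theorem~\ref{thm:criterion}.

\begin{Corollary}\label{cor:esp}
Let all entries of $G$ be $1$. Then $\alpha$ is $G$-stable if and only if $\bigcap_n\Delta\alpha_{a_{-n}\cdots a_{-1}}$ is a single point for every left-infinite input $\cdots a_{-2}a_{-1}$.
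\end{Corollary}

\noindent{\bf Proof.}
If $\alpha$ is $G$-stable, apply Lemma~\ref{lem:forget} with $e$ the all-ones matrix, $i=0$, and letters as the factors of $z$. It shows that the diameter of $\Delta\alpha_z$ tends to zero as $|z|\to\infty$.

Conversely, the condition for periodic inputs gives $r(H_w)=1$ for every nonempty $w$, by \eqref{eq:encsharp}. So $H_w^\sharp$ has a column of ones. An element $u\in\cB$ with a column of ones has $r(u)=1$. Having such a column is preserved by $\sharp$ and by multiplication on either side. Hence $r(u)=1$ for every $(u,u^+)\in\cM(H,G)$, and there is no leak. $\blacksquare$

\medskip
We turn to {\bf (R2)}. Say that $\alpha$ is \emph{finite-state approximable} if, for every $\epsilon>0$, there is a deterministic finite automaton such that any two words $w,w'$ leading from its initial state to the same state satisfy $\|\alpha_w-\alpha_{w'}\|\le\epsilon$. Approximation of this kind goes back to Paz \cite{Paz67}.

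\begin{Theorem}[{\bf Stability and memory-loss}]\label{thm:memory}
For a table $\alpha$, the following are equivalent.
\begin{enumerate}
\item[(i)] The table $\alpha$ is stable.
\item[(ii)] The table $\alpha$ is finite-state approximable.
\item[(iii)] There is $\rho<1$ such that every eigenvalue of every $\alpha_w$ has modulus $1$ or modulus at most $\rho$.
\item[(iv)] The encoding $\cE$ is continuous on $S_\alpha$ in the Hausdorff metric.
\end{enumerate}
If $\alpha$ is stable and has rational entries, an automaton as in (ii) can be computed from $\alpha$ and a rational $\epsilon>0$.
\end{Theorem}

\noindent{\bf Proof.}
Throughout, $G=H$ is the pattern of $\alpha$.

\emph{(i) implies (ii).} By Theorem~\ref{thm:criterion}, Lemma~\ref{lem:forget} applies, with $2p$ the least positive entry of $\alpha$. Let $e$ be idempotent, and let $T_e$ be the regular language of nonempty words $t$ with $H_t=e$. If $y$ and $z$ are each concatenations of $k$ words of $T_e$, then \eqref{eq:forget} with $Z=\alpha_t-I$ gives
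\begin{equation}\label{eq:splice}
\|\alpha_{ytz}-\alpha_{yz}\|\le8\theta^k\qquad\text{for all }t\in T_e .
\end{equation}
Thus a word of $T_e$ spliced into the middle is almost forgotten.

We prove the following by induction on $h$. For every $\epsilon>0$, the words with a factorisation tree of height at most $h$ are covered by finitely many regular languages of nonempty words, on each of which $H_w$ is constant and $\alpha_w$ varies by at most $\epsilon$.

For $h=0$, take the single letters. For the inductive step, choose $k\ge1$ with $16\theta^k\le\epsilon/2$. Take a cover $\{L_i\}$ for height $h$ with precision $\epsilon/(4k)$. For height $h+1$, use all concatenations of between one and $2k$ of the $L_i$, together with all languages
\[
L_{i_1}\cdots L_{i_k}\;T_e\;L_{j_1}\cdots L_{j_k}
\]
in which $e$ is idempotent and all $2k$ outer factors have $H$-value $e$. These cover the nodes with at most $2k$ children and those with more, respectively. On each of these languages $H_w$ is constant. By \eqref{eq:splice}, $\alpha_w$ varies on each by at most $2k\cdot\epsilon/(4k)+16\theta^k\le\epsilon$.

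Take $h=h_0$, add the language consisting of the empty word, and form the product of deterministic automata recognising the members of the cover. Two words that reach the same state lie in a common member. This proves (ii), and every step is effective.

\emph{(ii) implies (iii) and (iv).} Suppose that the automaton for precision $\epsilon$ has $s$ states, and put $k=m\cdot s!$. For every $w$ and $j\ge1$, the words $w^k$ and $w^{jk}$ reach the same state. Hence $\|P^k-P^{jk}\|\le\epsilon$ for $P=\alpha_w$, and by continuity for all $P\in S_\alpha$. Letting $j\to\infty$, we obtain
\[
\|P^k-P^\sharp\|\le\epsilon\qquad\text{for all }P\in S_\alpha .
\]
So $P\mapsto P^\sharp$ is a uniform limit of continuous maps on $S_\alpha$, and (iv) follows from \eqref{eq:encsharp}. An eigenvector of $P$ whose eigenvalue $\mu$ satisfies $|\mu|<1$ is annihilated by $P^\sharp$, so $|\mu|^k\le\epsilon$. Taking $\epsilon=1/2$ gives (iii).

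\emph{Each of (iii) and (iv) implies (i).} If $\alpha$ is not stable, then $\cM(H,H)$ has a leak. Lemma~\ref{lem:explosion} provides $P_n\to P$ in $S_\alpha$. The span of $\cE(P_n)$ has dimension $r'$, while that of $\cE(P)$ has dimension $r>r'$. Linear independence is an open condition, so $\cE(P_n)$ cannot converge to $\cE(P)$, and (iv) fails.

Moreover, $r$ eigenvalues of $P_n$ tend to $1$, and only $r'$ of them have modulus $1$. Condition (iii) would pass to $S_\alpha$ by continuity of the spectrum, so it fails too. $\blacksquare$

\medskip
For {\bf (R3)} we use the infinite Post correspondence problem. An instance consists of two morphisms $h_1,h_2$ that send the letters of a finite alphabet $\Gamma$ to nonempty words over a two-letter alphabet. It is undecidable whether some infinite word $\omega$ satisfies $h_1(\omega)=h_2(\omega)$ \cite{Ruohonen}. Storing such words in the digits of a probability is a standard device, used for the isolation problem in \cite{BMT,BC}. In our reduction the cut-point is always isolated, and the instance becomes visible only after a perturbation.

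\begin{Theorem}[{\bf Stability of a single automaton}]\label{thm:undecidable}
No algorithm decides whether an automaton with rational data is stable. This remains true for automata that accept every word with probability exactly $1/2$ and have cut-point $5/8$.
\end{Theorem}

\noindent{\bf Proof.}
Take the two-letter alphabet to be the digits $\{1,3\}$ in base $5$. For $c\in\Gamma$ and $i=1,2$, the affine map
\[
f_{i,c}(x)=0.h_i(c)+5^{-|h_i(c)|}x
\]
sends $[0,1]$ into $(0,1)$. It is therefore the action of a positive stochastic $2\times2$ matrix on the probability of the second state. This defines two registers. Start the first at $0$ and the second at $1$. After $w=c_1\cdots c_n$ they hold
\[
x(w)=0.h_1(c_n\cdots c_1)000\cdots,
\qquad
y(w)=0.h_2(c_n\cdots c_1)444\cdots .
\]
These numbers are never equal. This is clear for the empty word. Otherwise, the last nonzero digit of the terminating expansion is odd for $x(w)$ and even for $y(w)$. Infinite expansions with digits in $\{1,3\}$ are unique. By compactness of $\Gamma^{\mathbb N}$, it follows that $\inf_w|x(w)-y(w)|=0$ exactly when the instance has an infinite solution.

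A \emph{unit} chooses one of the two registers by an initial fair coin and runs it. It says yes in the first state of the first register and in the second state of the second, and hence with probability $z=(1-x+y)/2$. The machine $\mathsf B$ runs two independent units, and accepts when the first says yes and the second does not. Its acceptance probability is
\[
z(1-z)=\tfrac14\big(1-(x-y)^2\big).
\]
Every matrix of $\mathsf B$ is block diagonal with the same four positive blocks as its support. So the table of $\mathsf B$ has no leak and is stable.

The machine $\mathsf C$ consists of $\mathsf B$, a rejecting sink, and the three-state example of Section~\ref{sec:results} with $q=1/2$. Its alphabet is the disjoint union of $\Gamma$ and $\{a,b,\$\}$. It starts in state $1$, and its accepting states are those of $\mathsf B$. The letter $\$$ sends state $3$ to the initial distribution of $\mathsf B$, and states $1,2$ to the sink. Letters of $\Gamma$ fix states $1,2,3$, while $a,b,\$$ fix the states of $\mathsf B$.

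Finally, the automaton $\mathsf A$ starts in each of two copies of $\mathsf C$ with probability $1/2$, and has the accepting set complemented in the second copy. It accepts every word with probability $1/2$. Give it the cut-point $5/8$. A perturbation that preserves zeros changes the acceptance probability to
\[
\tfrac12+\tfrac12\big(p'(w)-p''(w)\big),
\]
where $p'$ and $p''$ are the acceptance probabilities of two perturbations of $\mathsf C$.

Suppose that there is no infinite solution. Then the acceptance probabilities of $\mathsf B$ have supremum less than $1/4$. Since its table is stable, this persists under small perturbations of that table and of the initial distribution. Hence $\sup_wp'(w)<1/4$ for all small perturbations, and the language of $\mathsf A$ remains empty.

Suppose that there is an infinite solution, and let $\eta>0$ be small. In the first unit of the first copy, replace each $f_{2,c}$ by $f_{2,c}+\eta$. On nonempty words, this raises the probability that the unit says yes by at least $\eta/2$. Since $z$ comes arbitrarily close to $1/2$, the perturbed $\mathsf B$ accepts some $w\in\Gamma^*$ with a probability $p_0>1/4$. In the second copy, replace $q=1/2$ by $q'=1/2-\eta$. Choose $\ell$ as after \eqref{eq:example}. As $k\to\infty$, the perturbed automaton accepts $(a^kb)^\ell\,\$\,w$ with probability tending to $1/2+p_0/2>5/8$. So arbitrarily small perturbations change the language.

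Thus $\mathsf A$ is stable exactly when the instance has no infinite solution. $\blacksquare$

\section{Consequences and Discussion}\label{sec:discussion}

Theorem~\ref{thm:criterion} answers Rabin's problem in the form in which his own theorem is stated, as a condition on the transition table. For perturbations that preserve zeros, the leaktight tables form the largest class that is closed under doubling and in which every automaton with an isolated cut-point is stable. Membership can be decided by computing $\cM(H,H)$. The class includes all one-letter tables and all doubly stochastic tables, as well as the hierarchical and $\sharp$-acyclic automata shown to be leaktight in \cite{FGKO}. None of these need be quasi-definite. Theorem~\ref{thm:undecidable} shows that the criterion cannot be refined to an effective one for individual automata.

The results also bear on verification. The value $\sup_w\pi\alpha_w\mathbf 1_F$ of a general probabilistic automaton cannot be approximated by an algorithm \cite{MHC}. Chadha, Sistla and Viswanathan \cite{CSV} obtained approximations by regular languages, and hence approximations of the value, for several classes, including hierarchical, polynomially ambiguous and eventually weakly ergodic automata. Theorem~\ref{thm:memory} gives such approximations for every leaktight automaton with rational data: to approximate the value, evaluate one word for each reachable state of the deterministic automaton. It also shows that no table outside this class can be approximated by deterministic automata for all initial states and accepting sets. By Theorem~\ref{thm:criterion}, the value of a leaktight automaton is locally Lipschitz in its positive transition probabilities.

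From the viewpoint of driven dynamics, the link between stability and memory-loss found in \cite{Manjunath} persists here for systems that remember part of their past for ever. If errors may create arbitrary new transitions, Corollary~\ref{cor:esp} demands complete memory-loss. If they respect the wiring, permanent memory is allowed, and only arbitrarily slow forgetting is ruled out.

Our constants are very large, because they pass through Ramsey's theorem and a factorisation forest. We have not determined the true growth of the best constant in Theorem~\ref{thm:criterion}(b) with the number of states, or the smallest size of the approximating automata.

\end{document}
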